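# Computational Power of Neural Networks with Prescribed Weights: A Kolmogorov Complexity Threshold and a Mixing Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Upper bounds on the Kolmogorov complexity of the weights are known to limit what recurrent neural networks compute in polynomial time. We ask what can be computed with real weights that are given in advance, and whether complex weights must be useful. For $k\ge 2$ given weights there is a sharp threshold. If their first $m$ digits have joint complexity at least $m^\varepsilon$, then the nets decide all of BPP. With complexity at least $(k-1)m-O(1)$ they may still decide exactly BPP. Any unbounded recursive excess over $(k-1)m$ forces them to decide nonrecursive languages. We also characterize, by means of advice, all the classes that arise from countable sets of weights, and prove that each of them arises from three weights. Two weights suffice to obtain exactly the recursive part of P/poly, and one weight does not.

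## 1 Introduction

Suppose that we are handed a few analog components, each realizing a real constant that we cannot adjust. We may wire copies of them into any recurrent neural net whose other weights are rational. Which languages can we then decide in polynomial time?

Balcázar, Gavaldà, and Siegelmann [2] determined the power of nets whose weights range over a whole Kolmogorov complexity class. Their proof uses the freedom to choose weights in two ways. Several weights are merged into one by interleaving their digits, which they call *mixing*. The result is then rewritten in base four with digits 1 and 3, so that a net can read it.

Neither step is available when the weights are prescribed. The states of a net are continuous functions of its weights, and the digits of a real number are not. Information may therefore be present in the weights and yet be out of reach of every polynomial-time net.

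This paper determines how much information can be hidden in this way, and what remains of mixing. Informally, the results are

1. that nets with prescribed weights decide exactly the languages that can be decided from *every* sufficiently good approximation of those weights;
2. that $k$ weights can carry $k-1$ bits of information per digit position while giving exactly the class BPP, that this rate cannot be improved, and that no positive rate gives less than BPP;
3. that two weights realize every countable class generated by tally oracles, including classes that no single weight realizes;
4. and that any countable set of weights can be replaced by three weights, with no gain and no loss of power.

We do not know whether "three" can be lowered to "two" in the last statement. We show that it can if P = NP.

## 2 Preliminaries

### 2.1 The Network Model

We use the model of [2, 13, 14]. A net has finitely many neurons, whose states start at 0 and evolve by

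$$h_i(t+1)=\sigma\Big(\sum_j a_{ij}h_j(t)+\sum_j b_{ij}u_j(t)+c_i\Big),\qquad \sigma(y)=\min(1,\max(0,y)).$$

The numbers $a_{ij},b_{ij},c_i$ are the weights. A word $x\in\{0,1\}^*$ arrives bit by bit on one input line, while a second line signals its presence. There are two output neurons, for validation and for data. The net *answers* $b\in\{0,1\}$ at time $t$ if the validation neuron is 0 before $t$ and 1 at $t$, and the data neuron is $b$ at $t$. Allowing an error of $1/3$ in the outputs changes nothing, since $\sigma(3y-1)$ removes it. It is essential, however, that the model has no discontinuous gates.

**Definition 2.1** For $W\subseteq\mathbb R$, $\mathrm{NN}(W)$ is the class of languages decided in polynomial time by nets with all weights in $\mathbb Q\cup(W+\mathbb Q)$. For $w\in\mathbb R^k$ we write $\mathrm{NN}(w)$ for $\mathrm{NN}(\{w_1,\dots,w_k\})$.

Adding rationals to the elements of $W$ does not change the class, so we may assume that they lie in $[0,1/2]$ when convenient.

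### 2.2 Related Previous Work

Three lines of research come close to our questions.

- *Real weights.* In polynomial time, rational weights give P [14] and arbitrary weights give P/poly [13]. For sets of digit sequences that are closed under mixing and contain $1^\infty$, nets are equivalent to machines with the corresponding tally oracles [2, Theorem 3]. In particular, all the recursive weights together give $\mathrm{P/poly}\cap\mathrm{REC}$ [2, Corollary 4.3]. Cabessa and Strozecki [6] refine the hierarchy of [2] and also treat individual weights, but take them from the readable base-four Cantor set. It is well known that any one net can be simulated with a single irrational weight. That weight may be much more powerful than the original ones, whereas we ask for exactly the same class.

- *Degrees of points.* Ko [8, 9] showed that approximations and binary expansions of reals behave differently under time bounds. Miller [12] realized every countable Scott ideal as the collection of sets computable from a point of an infinite-dimensional space. Closest to our methods is Kihara's study [7] of the truth-table reducibility between points introduced by McNicholl and Rute. It has no polynomial time bounds, but it already uses the fact that reductions have closed domains, and it employs continua and Menger compacta. There the degrees of $\mathbb R^k$ grow strictly with $k$ [7, Corollary 2.7], so our three weights cannot in general be a reversible recoding of the given ones. Lutz and Weihrauch [11] showed that the points of $\mathbb R^k$ of constructive dimension at least $k-1$ form a path-connected set, while those of dimension above $k-1$ form a totally disconnected one. Our threshold has the same geometric origin.

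- *Randomness as a resource.* For almost every oracle $A$, the recursive languages in $\mathrm P(A)$ are those in BPP [1, 3]. We borrow the density and sampling argument behind this fact. The class $\mathrm P(A)$ also contains the nonrecursive set $A$, and our task is to eliminate all such extra languages. The simulation of BPP with weak random sources comes from [15, 16]. Incompressible strings as advice are studied in [5].

### 2.3 Complexity Theory

We identify a language with its characteristic function. REC is the class of recursive languages, a tally set is a subset of $\{0\}^*$, and $\mathrm P(A_1,\dots,A_i)$ is polynomial time relative to the listed oracles. Tuples are coded by natural numbers $\langle\cdot\rangle$, in such a way that decoding is easy and the code is at least as large as each entry. Distances in $\mathbb R^k$ use the maximum norm, and $\lambda$ is Lebesgue measure.

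A *continuum* is a nonempty compact connected metric space. Decreasing intersections and inverse limits of continua are continua [17].

We measure information by the monotone complexity $Km(u)$ [10]. This is the length of a shortest input on which a fixed optimal machine, with one-way input and output, prints an extension of the word $u$. Up to an additive constant, it is at most the length of any self-delimiting description of $u$. For every prefix-free set $A$ of words,

$$\sum_{u\in A}2^{-Km(u)}\le 1. \tag{1}$$

For $w\in[0,1)^k$, mix the binary expansions of the coordinates, taking those that do not end in $1^\infty$. Let $T_w$ be the tally set with this characteristic sequence, and let $w{\restriction}m$ be its first $km$ bits. Put

$$\kappa_w(m)=Km(w{\restriction}m).$$

If the mixed sequence lies in the class $K[f]$ of [2], then $\kappa_w(m)\le f(km)+O(\log m)$.

We need the following result on extractors.

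**Theorem 1** (Trevisan [15]) *For each $0<\gamma<1$ there are $\gamma'>0$ and a polynomial-time computable family*
$$\mathrm{Ext}:\{0,1\}^R\times\{0,1\}^{O(\log R)}\to\{0,1\}^{\lfloor R^{\gamma'}\rfloor}$$
*with the following property for all large $R$. If the first argument is uniform on a set of at least $2^{R^\gamma}$ words, and the second is uniform and independent, then the output is within statistical distance $1/10$ of uniform.*

## 3 Equivalence of Nets and Turing Machines with Approximate Weights

A *scheme* $\mathcal N$ in $k$ variables consists of a polynomial time bound and a net whose weights are rationals or expressions $z_i+q$ with $q\in\mathbb Q$. There are countably many schemes. Substituting a point $z\in\mathbb R^k$ gives a net $\mathcal N(z)$.

Let $E_{\mathcal N}(L)$ be the set of $z$ for which $\mathcal N(z)$ decides $L$ within the time bound, and let $D_{\mathcal N}=\bigcup_L E_{\mathcal N}(L)$. Thus $L\in\mathrm{NN}(w)$ if and only if $w\in E_{\mathcal N}(L)$ for some $\mathcal N$. The second part of the next lemma is essentially the truncation lemma of [13].

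**Lemma 3.1** Let $\mathcal N$ be a scheme.

(a) The sets $D_{\mathcal N}$ and $E_{\mathcal N}(L)$ are closed. Each connected subset of $D_{\mathcal N}$ lies in a single $E_{\mathcal N}(L)$.

(b) For each bounded $B\subseteq \mathbb R^k$ there are a polynomial-time machine $M$ and a polynomial $p$ such that $M(x,d)=L(x)$ whenever $d\in\mathbb Q^k$ is within $2^{-p(|x|)}$ of a point of $B\cap E_{\mathcal N}(L)$.

*Proof.* (a) Let $A_b(x)$ be the set of $z$ for which $\mathcal N(z)$ answers $b$ on $x$ within the time bound. States are continuous in $z$, so $A_0(x)$ and $A_1(x)$ are closed. They are also disjoint. Both claims follow from
$$D_{\mathcal N}=\bigcap_x\big(A_0(x)\cup A_1(x)\big),\qquad E_{\mathcal N}(L)=\bigcap_xA_{L(x)}(x).$$

(b) Let $z\in B$. States lie in $[0,1]$ and $\sigma$ is 1-Lipschitz. Hence the distance $\Delta_t$ between the states of $\mathcal N(z)$ and $\mathcal N(d)$ satisfies $\Delta_{t+1}\le C(\Delta_t+\|z-d\|)$, where $C$ depends only on $\mathcal N$ and $B$. A suitable $p$ keeps $\Delta_t<1/2$ throughout the computation. The machine simulates $\mathcal N(d)$ exactly and rounds its outputs. This takes polynomial time, because the states at time $t$ have as a common denominator the $t$th power of a common denominator of the weights. ∎

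**Theorem 2** *For $w\in\mathbb R^k$ and a language $L$, the following are equivalent:*

1. *$L\in\mathrm{NN}(w)$.*
2. *There are a polynomial-time machine $M$ and a polynomial $p$ such that $M(x,d)=L(x)$ for all $x$ and all $d\in\mathbb Q^k$ with $\|d-w\|\le 2^{-p(|x|)}$.*

*Proof.* Lemma 3.1 shows that 1 implies 2. For the converse we use shifted grids, a familiar remedy for the discontinuity of rounding (see, e.g., [4]), together with a majority vote.

By [14], a rational net simulates a Turing machine, keeping its finite control in neurons with values 0 and 1. Since $\sigma(y+g-1)=gy$ for $g\in\{0,1\}$ and $y\in[0,1]$, this control can also operate finitely many analog registers. It can replace a register by $\sigma$ of a fixed rational affine combination of registers, and it can read a register whose value is 0 or 1. Assume $w\in[0,1/2]^k$, and supply each $w_i$ through a neuron with bias $w_i$.

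Put $m=p(|x|)\ge1$ and $\eta=1/(4k+2)$. We run $2k+1$ separate subnets, numbered $j=0,\dots,2k$. By repeated halving, subnet $j$ forms the numbers
$$y_{ij}=w_i+\frac{j\,2^{-m}}{2k+1}\in[0,1),\qquad i=1,\dots,k.$$
Call $j$ *good* if every $y_{ij}$ is at distance at least $\eta2^{-m}$ from $2^{-m}\mathbb Z$. For each $i$ this fails for at most one $j$. So at least $k+1$ subnets are good.

Starting from $y=y_{ij}$, the subnet repeats the following $m$ times:

1. Set $r:=\sigma(y-1/2)$.
2. Apply $r:=\sigma(2r)$ a total of $m+\lceil\log_2(1/\eta)\rceil$ times.
3. Record $r$ as the next digit, and set $y:=\sigma(2y-r)$.

In a good subnet, by induction, the value of $y$ after $\ell<m$ rounds is the fractional part of $2^\ell y_{ij}$. It is at distance at least $\eta2^{-m}$ from $1/2$, so the next $r$ is exactly the next binary digit. The recorded digits therefore describe a point $d$ with $\|d-w\|\le2^{-m}$. The subnet computes $M(x,d)$ and holds the result in a neuron $o_j$.

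Good subnets end with $o_j=L(x)$, and the others have $o_j\in[0,1]$ whatever happens. Hence $\sigma(\sum_jo_j-k)=L(x)$. A separate rational clock releases this value after a polynomial number of steps, large enough for all good subnets to finish. ∎

It follows that every class $\mathrm{NN}(W)$ is closed under joins and polynomial-time Turing reductions. A standard category argument now shows how badly mixing can fail.

**Corollary 3.2** For a comeager set of $w\in\mathbb R^k$, $\mathrm{NN}(w)=\mathrm P$. For every tally set $T$ there are reals $r,s$ with $\mathrm{NN}(r)=\mathrm{NN}(s)=\mathrm P$ and $T\in\mathrm{NN}(r,s)$.

*Proof.* The boundaries of the closed sets $D_{\mathcal N}$ are nowhere dense. If $w$ avoids them all and $w\in E_{\mathcal N}(L)$, then a ball around $w$ lies in $D_{\mathcal N}$, and hence in $E_{\mathcal N}(L)$. The ball contains a rational point, so $L\in\mathrm P$.

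Every real is the sum of two members of any comeager subset of $\mathbb R$. Apply this to the real that codes $T$ with base-four digits 1 and 3. Its digits can be read from approximations, so Theorem 2 gives $T\in\mathrm{NN}(r,s)$. ∎

## 4 Complex Weights and Probabilistic Classes

The weights of Corollary 3.2 can be nearly incompressible at infinitely many lengths. We now consider weights that are complex at all large lengths.

**Theorem 3** (THRESHOLD THEOREM) *Let $w$ range over $[0,1)^k$.*

1. *If $\kappa_w(m)\ge m^\varepsilon$ for some $\varepsilon>0$ and all large $m$, then $\mathrm{BPP}\subseteq\mathrm{NN}(w)$.*
2. *For each $k\ge2$ there is a $w$ with $\kappa_w(m)\ge(k-1)m-O(1)$ and $\mathrm{NN}(w)=\mathrm{BPP}$.*
3. *Let $g:\mathbb N\to\mathbb N$ be recursive and unbounded. If $\kappa_w(m)\ge(k-1)m+g(m)$ for all large $m$, then $\mathrm{NN}(w)$ contains a nonrecursive tally set, relative to which $T_w$ is recursive. If moreover $g(m)\ge m^\varepsilon$ for some $\varepsilon>0$ and all large $m$, then $\mathrm{NN}(w)=\mathrm P(T_w)$.*

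For part 2 we need sets of complex points that are connected enough to constrain the nets, and large enough to be sampled. The *cross* of radius $\rho>0$ at $z$ is the union of the $k$ axis-parallel closed segments of length $2\rho$ centered at $z$.

**Definition 4.1** A compact set $X\subseteq\mathbb R^k$ is *thick* if $\lambda(X)>0$ and almost every point of $X$ is the center of a cross contained in $X$.

**Lemma 4.2** For $k\ge2$ there is a thick set $X_0\subseteq[0,1/2]^k$ such that $\kappa_w(m)\ge(k-1)m-2k-1$ for all $w\in X_0$ and all $m$.

*Proof.* Consider the words $u$ whose length is a multiple $km_u$ of $k$ and which satisfy $Km(u)<(k-1)m_u-2k-1$. Let $A$ be the set of those that are minimal in the prefix order. By (1),
$$\sum_{u\in A}2^{-(k-1)m_u}\le2^{-2k-1}. \tag{2}$$
The points $z$ with $z{\restriction}m_u=u$ form a cube of side $2^{-m_u}$. Let $U_u$ be the open cube with the same center and twice the side, and put
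$$X_0=[0,1/2]^k\setminus\bigcup_{u\in A}U_u.$$
This set is compact, and its points satisfy the complexity bound. By (2) the removed volume is at most $2^{-k-1}$, so $\lambda(X_0)>0$.

Also by (2), the projections of the cubes $U_u$ along any axis have finite total $(k-1)$-dimensional measure. By the Borel–Cantelli lemma, almost every line parallel to that axis meets only finitely many of the cubes. So, for almost every $z\in X_0$, the $k$ axis-parallel lines through $z$ meet only finitely many $U_u$. In addition, almost every $z$ avoids the boundaries of all the $U_u$ and of $[0,1/2]^k$. A small cross at such a point lies in $X_0$. ∎

**Lemma 4.3** For every thick set $X$ and every scheme $\mathcal N$ there is a thick $X'\subseteq X$ such that either $X'\cap D_{\mathcal N}=\emptyset$, or $X'\subseteq E_{\mathcal N}(L)$ for some $L\in\mathrm{BPP}$.

*Proof.* Suppose first that $\lambda(X\setminus D_{\mathcal N})>0$. The complement of $D_{\mathcal N}$ is a countable union of closed cubes, and one of them, $Q$, meets $X$ in positive measure. The boundary of $Q$ is null, so $X'=X\cap Q$ is thick.

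Suppose now that $\lambda(X\setminus D_{\mathcal N})=0$, and let $Y=X\cap D_{\mathcal N}$. By Fubini's theorem, almost every axis-parallel line meets $X\setminus D_{\mathcal N}$ in a set of length zero. A nondegenerate segment of such a line that lies in $X$ also lies in $D_{\mathcal N}$, because $D_{\mathcal N}$ is closed. Hence $Y$ is thick.

Let $Y_\rho$ be the closed set of centers of crosses of radius $\rho$ contained in $Y$. Fix $\rho$ with $\lambda(Y_\rho)>0$. By the Lebesgue density theorem there is a dyadic cube $Q$, of side at most $\rho$, in which $Y_\rho$ has relative measure at least $1-1/(4k)$.

Choose $z,z'\in Q$ uniformly and independently, and consider the points
$$z^{(j)}=(z'_1,\dots,z'_j,z_{j+1},\dots,z_k),\qquad j=0,\dots,k.$$
Each is uniform in $Q$. So, with probability at least $3/4$, all of $z^{(0)},\dots,z^{(k-1)}$ lie in $Y_\rho$. In that event the polygonal path through $z^{(0)},\dots,z^{(k)}$ joins $z$ to $z'$ inside $Y$.

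Fix a $z$ for which this event has probability at least $3/4$ over $z'$, and let $L$ be the language decided by $\mathcal N(z)$. By Lemma 3.1(a), the compact set $X'=Y\cap E_{\mathcal N}(L)$ fills at least $3/4$ of $Q$. By the same lemma, a cross in $Y$ centered in $X'$ lies in $X'$. Thus $X'$ is thick.

Finally, take $M$ and $p$ from Lemma 3.1(b) with $B=Q$. On input $x$, toss coins to produce the first $p(|x|)$ digits of each coordinate of a uniform point of $Q$, and run $M$ with this approximation. The answer is $L(x)$ with probability at least $3/4$. Hence $L\in\mathrm{BPP}$. ∎

*Proof of Theorem 3.*

**Part 1.** We may assume that $\varepsilon\le 1$. Let $L$ be decided by a probabilistic polynomial-time algorithm with error at most $1/3$, and apply Theorem 1 with $\gamma=\varepsilon/2$. For inputs of length $n$, choose a polynomial $m=m(n)$ such that $m^\gamma\ge n$ and such that, for $R=km$, the extractor supplies enough bits for the algorithm.

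Given $d$ within $2^{-m}$ of $w$, compute the integers $\lfloor2^md_i\rfloor$, clip them to $[0,2^m-1]$, and mix their digits into a word $u\in\{0,1\}^R$. Run the algorithm on $x$ with random bits $\mathrm{Ext}(u,s)$ for every seed $s$, and output the majority answer.

Let $F_x$ be the set of words $u$ for which at least half of the seeds give a wrong answer. Since $1/2>1/3+1/10$, Theorem 1 gives $|F_x|<2^{R^\gamma}$ for large $n$. The set $F_x$ is computable from $x$.

Each of our $k$ integers differs from $\lfloor2^mw_i\rfloor$ by at most 1. So, if our word $u$ is in $F_x$, then $w{\restriction}m$ is described by $x$, the index of $u$ in $F_x$, and $O(1)$ further bits. This gives
$$\kappa_w(m)=O(n+R^\gamma)=O(m^{\varepsilon/2}),$$
which is false for large $n$. Thus the procedure is correct for every admissible $d$ on all sufficiently long inputs, and $L\in\mathrm{NN}(w)$ by Theorem 2.

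**Part 2.** Start with the set $X_0$ of Lemma 4.2 and apply Lemma 4.3 to each scheme in turn. This gives a decreasing sequence of nonempty compact sets. Any $w$ in their intersection satisfies the complexity bound and has $\mathrm{NN}(w)\subseteq\mathrm{BPP}$. Part 1 gives equality.

**Part 3.** Suppose that $m>n$ and that some $w_i$ is at distance less than $2^{-m}$ from $2^{-n}\mathbb Z$. Then digits $n+1,\dots,m$ of $w_i$ are all equal. A monotone machine can read a self-delimiting code for $i$ and the first $n+1$ digits of $w_i$. It can then repeat the last of these digits indefinitely, while copying its remaining input into the other $k-1$ coordinates. Therefore
$$\kappa_w(m)\le(k-1)m+2n+c$$
for a constant $c$.

Let the hypothesis hold from $m_0$ on, and let $\mu(n)$ be the least $m>\max(n,m_0)$ with $g(m)>2n+c$. The function $\mu$ is recursive. By the preceding inequality, every $w_i$ is at distance at least $2^{-\mu(n)}$ from $2^{-n}\mathbb Z$. Hence every $d$ within $2^{-\mu(n)-1}$ of $w$ satisfies $d{\restriction}n=w{\restriction}n$. By Theorem 2, $\mathrm{NN}(w)$ contains
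$$\{0^{\langle n,j,t\rangle}\mid \mu(n)\text{ is computed within }t\text{ steps},\ \mu(n)\le t,\text{ and bit }j\text{ of }w{\restriction}n\text{ is }1\}.$$
The set $T_w$ is recursive relative to this one. It is not recursive, because $\kappa_w$ is unbounded.

If $g(m)\ge m^\varepsilon$ for large $m$, then $\mu$ is polynomially bounded. So $T_w\in\mathrm{NN}(w)$, and $\mathrm P(T_w)\subseteq\mathrm{NN}(w)$. The reverse inclusion always holds, by Theorem 2. ∎

**Corollary 4.4** P = BPP if and only if there is a $w\in[0,1)^2$ with $\kappa_w(m)\ge m-O(1)$ and $\mathrm{NN}(w)=\mathrm P$.

## 5 One Weight, Two Weights, and Tally Oracles

We turn to the number of weights needed to realize a class. A single weight either gives nothing or can be recovered from what it gives.

**Theorem 4** *If $r\in\mathbb R$ and $\mathrm{NN}(r)\ne\mathrm P$, then $\mathrm{NN}(r)$ contains a tally set relative to which $r$ is recursive.*

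*Proof.* Let $r\in E_{\mathcal N}(L)$ with $L\notin\mathrm P$. No nondegenerate interval with endpoint $r$ lies in $D_{\mathcal N}$, since otherwise $E_{\mathcal N}(L)$ would contain a rational.

Let $G$ be the set of pairs $(q,s)\in\mathbb Q\times\mathbb N$ such that $[q-2^{-s},q+2^{-s}]$ misses $A_0(x)\cup A_1(x)$ for some $x$, in the notation of Lemma 3.1. By Tarski's decision procedure for the reals, $G$ is recursively enumerable. By the first paragraph, the rationals occurring in $G$ approach $r$ from both sides.

If $(q,s)\in G$ then $|q-r|>2^{-s}$, so any approximation of $r$ within $2^{-s}$ tells whether $q<r$. By Theorem 2, $\mathrm{NN}(r)$ contains
$$\{0^{\langle q,s,t\rangle}\mid (q,s)\text{ enters }G\text{ within }t\text{ steps, and }q<r\}.$$
With this oracle we can enclose $r$ in arbitrarily short rational intervals. ∎

Two weights behave differently. They can store infinitely many oracles so that each net has access to only finitely many of them.

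**Theorem 5** *For every sequence $T_1,T_2,\dots$ of tally sets there is a $w\in\mathbb R^2$ with*
$$\mathrm{NN}(w)=\bigcup_i\mathrm P(T_1,\dots,T_i).$$

The point $w$ will lie on a continuum obtained by folding an interval infinitely often.

A *block of order $q$* is an interval $[a5^{-q},(a+1)5^{-q}]\subseteq[0,1]$ with $a$ an integer. Its five fifths are its *branches*, numbered $0,\dots,4$. For $p\ge1$, let $\varphi_p$ map each branch of each block $I$ of order $p-1$ affinely onto $I$, increasing on even branches and decreasing on odd ones. Outside $[0,1]$ let it be the identity.

The map $\varphi_p$ is 5-Lipschitz, and it maps every block of order less than $p$ onto itself. A block $J$ of order at least $p-1$ lies in a unique block $I$ of order $p-1$. Branch $b$ of $I$ contains exactly one block that is mapped onto $J$. We call it the *$b$-lift* of $J$. Its order is one more than that of $J$.

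Write each $n\ge1$ as $n=2^{\tau(n)-1}(2a+1)$, and put $\beta_n=T_{\tau(n)}(0^a)$. For $i,n\ge0$ define
$$q(i,n)=i+\big|\{1\le\nu\le n\mid\tau(\nu)\le i\}\big|.$$
For $n\ge 1$ let $p_n=q(\tau(n),n)\le2n$ and $f_n=\varphi_{p_n}$. Since $q(i,n)$ is strictly increasing in $i$,
$$\begin{aligned}\tau(n)>i&\ \Longrightarrow\ q(i,n)=q(i,n-1)<p_n,\\ \tau(n)\le i&\ \Longrightarrow\ q(i,n)=q(i,n-1)+1\ge p_n.\end{aligned}\tag{3}$$

A *thread* is a sequence $t\in[0,1]^{\mathbb N}$ with $t_{n-1}=f_n(t_n)$ for all $n\ge1$. Threads carry the product topology. It is classical that inverse limits of intervals embed in the plane [17]. We need a polynomial-time version.

**Lemma 5.1** There are a continuous map $e$ from threads to $\mathbb R^2$ and a constant $C$ such that, for all threads $t,t'$ and all $n\ge1$:

(a) If $t_n$ is rational, a point within $2^{-n}$ of $e(t)$ is computable in polynomial time from $0^n$ and $t_n$.

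(b) If $|t_n-t'_n|\le100^{-n}$, then $\|e(t)-e(t')\|\le2^{1-n}$.

(c) From $0^n$ and any rational point within $2^{-Cn^2}$ of $e(t)$, a number within $100^{-n}$ of $t_n$ is computable in polynomial time.

*Proof.* Define
$$H_n(u,v)=\Big(100^{n-1}f_n(100^{-n}u)+\frac v4,\ \frac{100^{-n}u}{4}\Big).$$
This is a $\tfrac12$-Lipschitz bijection of the plane. Its inverse,
$$(u,v)\mapsto\big(4\cdot100^nv,\ 4u-4\cdot100^{n-1}f_n(4v)\big),$$
is $4\cdot100^n$-Lipschitz. So $G_n=H_1\circ\dots\circ H_n$ is $2^{-n}$-Lipschitz, and $G_n^{-1}$ is $2^{O(n^2)}$-Lipschitz. Both can be evaluated exactly at rational points in polynomial time, since each factor is piecewise affine and adds $O(n)$ bits to the numerators and to a common denominator.

For a thread $t$ put $P_n=(100^nt_n,0)$. Then $\|H_n(P_n)-P_{n-1}\|\le1/4$. Summing a geometric series shows that
$$e_n(t)=\lim_{\nu\to\infty}H_{n+1}\circ\dots\circ H_\nu(P_\nu)$$
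exists, uniformly in $t$, and that $\|e_n(t)-P_n\|\le1/2$. Let $e=e_0$. This map is continuous, and $e=G_n\circ e_n$.

For (a), output $G_n(P_n)$. For (b), note that $\|e_n(t)-e_n(t')\|\le2$. For (c), apply $G_n^{-1}$ to the given point. If $C$ is large, the result is within $1/2$ of $e_n(t)$, and so within 1 of $P_n$. ∎

A *condition* is a triple $(i,m,J)$, where $J$ is a block of order $q(i,m)$. It determines blocks $J_n$ for $n\ge m$, by $J_m=J$ and
$$J_n=\begin{cases}J_{n-1}&\text{if }\tau(n)>i,\\ \text{the }(1+2\beta_n)\text{-lift of }J_{n-1}\text{ under }f_n&\text{if }\tau(n)\le i.\end{cases}$$
By (3) this is well defined, $J_n$ has order $q(i,n)$, and $f_n(J_n)=J_{n-1}$.

Let $Y(i,m,J)$ be the set of threads with $t_n\in J_n$ for all $n\ge m$. It is an inverse limit of intervals under surjective maps. So it is a continuum, and every point of $J_n$ is the $n$th term of one of its threads.

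**Lemma 5.2** Let $(i,m,J)$ and $(i',m',J')$ be conditions with $i'\ge i$, $m'\ge m$, and $J'\subseteq J_{m'}$. Then $Y(i',m',J')\subseteq Y(i,m,J)$.

*Proof.* We show by induction that $J'_n\subseteq J_n$ for $n\ge m'$.

- If $\tau(n)>i'$, neither block changes.
- If $\tau(n)\le i$, both blocks are lifted through the same branch.
- If $i<\tau(n)\le i'$, then $J'_n$ and $J'_{n-1}$ lie in the same block of order $p_n-1$. That block is contained in $J_{n-1}=J_n$, whose order is less than $p_n$.

The requirements for $m\le n<m'$ follow from $f_{n+1}(J_{n+1})=J_n$. ∎

*Proof of Theorem 5.* Start with the condition $(0,0,[0,1])$, and treat the schemes in two variables one at a time. Let $(i,m,J)$ be the current condition, $Y$ its set of threads, and $\mathcal N$ the current scheme.

If $e(Y)\not\subseteq D_{\mathcal N}$, choose $t\in Y$ and $m'>m$ such that the closed ball of radius $2^{1-m'}$ around $e(t)$ misses $D_{\mathcal N}$. Otherwise choose any $t\in Y$ and let $m'=m+1$. In both cases put $i'=\max(i+1,3m')$, and let $J'\subseteq J_{m'}$ be a block of order $q(i',m')$ containing $t_{m'}$. The next condition is $(i',m',J')$.

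The block $J'$ has length at most $125^{-m'}$. So, in the first case, Lemma 5.1(b) shows that $e(Y(i',m',J'))$ misses $D_{\mathcal N}$. By Lemma 5.2 the sets of threads decrease. Let $t^*$ be a thread in all of them, and put $w=e(t^*)$.

*Each $T_j$ is in $\mathrm{NN}(w)$.* Take a condition $(i,m,J)$ of the construction with $i\ge j$. Given $0^a$, let $n=2^{j-1}(2a+1)$. Apart from finitely many inputs, $n>m$. Then $t^*_n$ lies in branch $1+2\beta_n$ of a block of order $p_n-1$. The fractional part of $5^{p_n-1}t^*_n$ is therefore in $[3/5,4/5]$ if $0^a\in T_j$, and in $[1/5,2/5]$ otherwise. By Lemma 5.1(c), any approximation of $w$ to $Cn^2$ bits gives this number with error at most $5^{2n-1}100^{-n}\le1/20$. Theorem 2 applies. By the closure properties, $\mathrm{NN}(w)$ contains the whole union.

*Nothing else is in $\mathrm{NN}(w)$.* Let $w\in E_{\mathcal N}(L)$, and let $(i,m,J)$ be the current condition when $\mathcal N$ was treated. The first case did not occur, so the connected set $e(Y(i,m,J))$ lies in $D_{\mathcal N}$. It contains $w$, and so it lies in $E_{\mathcal N}(L)$. With oracles $T_1,\dots,T_i$ we can compute the left endpoint of $J_n$ in time polynomial in $n$. Lemma 5.1(a) turns it into a point within $2^{-n}$ of $e(Y(i,m,J))$. Lemma 3.1(b) now gives $L\in\mathrm P(T_1,\dots,T_i)$. ∎

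For $L\in\mathrm{P/poly}$, let $T^L$ be a tally set that codes, for each $n$, the length and the bits of the first circuit deciding $L$ on words of length $n$. Here circuits are ordered by description length and then lexicographically. As usual, $L\in\mathrm P(T^L)$, and $T^L$ is in the polynomial hierarchy relative to $L$.

**Corollary 5.3** Let $\mathcal C$ be one of PH, PSPACE, EXP, and REC. There is a $w\in\mathbb R^2$ with $\mathrm{NN}(w)=\mathrm{P/poly}\cap\mathcal C$. There is no $r\in\mathbb R$ with $\mathrm{NN}(r)=\mathrm{P/poly}\cap\mathrm{REC}$.

*Proof.* Apply Theorem 5 to a list of all tally sets in $\mathcal C$. The resulting class is contained in $\mathrm{P/poly}\cap\mathcal C$. It contains every $L\in\mathrm{P/poly}\cap\mathcal C$, because $T^L\in\mathcal C$.

Suppose that $\mathrm{NN}(r)=\mathrm{P/poly}\cap\mathrm{REC}$, with $r\in[0,1)$. This class differs from P, so $r$ is recursive by Theorem 4. Thus $\mathrm{NN}(r)\subseteq\mathrm P(T_r)$ with $T_r$ recursive. Diagonalizing over clocked oracle machines gives a recursive tally set outside $\mathrm P(T_r)$, a contradiction. ∎

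## 6 A Mixing Theorem

We finally describe all the classes $\mathrm{NN}(W)$ with $W$ countable. The appropriate notion is advice that an adversary picks from a set of acceptable words.

**Definition 6.1** An *advice family* is a sequence $S=(S_n)_{n\ge1}$ of nonempty sets $S_n\subseteq\{0,1\}^n$. A *selection* from $S$ is a sequence of words $s_n\in S_n$. A language $L$ is in $\mathrm P[S^1,\dots,S^i]$ if there are a polynomial $p$ and a polynomial-time machine that outputs $L(x)$ whenever it is given $x$ and the first $p(|x|)$ terms of arbitrary selections from $S^1,\dots,S^i$.

Families of singletons give the classes $\mathrm P(T)$ with $T$ tally.

**Theorem 6** (MIXING THEOREM) *For a class $\mathcal C$ of languages, the following are equivalent:*

1. *$\mathcal C=\mathrm{NN}(W)$ for a finite or countable set $W\subseteq\mathbb R$.*
2. *$\mathcal C=\mathrm{NN}(w)$ for some $w\in\mathbb R^3$.*
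3. *$\mathcal C=\mathrm P[S]$ for some advice family $S$.*

We shall connect all acceptable pieces of advice by wires in space, in the manner of the Menger curve. Every point near a wire must reveal acceptable advice, even to a machine that does not know which advice is acceptable.

A *label of level $n$* is an integer $0\le\ell<2^{n^2}$, viewed as a list of $n$ words of length $n$. Let $B_n=8\cdot2^{n^2}$. For a nonempty set $\Lambda$ of labels put $U=\{8\ell\mid\ell\in\Lambda\}$ and
$$\Gamma(\Lambda)=\{(a,b,c)\in\{0,\dots,B_n-1\}^3\mid b=c\in U,\ \text{ or }\ a=c\in U,\ \text{ or }\ a,b\in U\}.$$
Two triples are *adjacent* if they differ by 1 in one coordinate and agree in the others.

**Lemma 6.2** (a) $\Gamma(\Lambda)$ is connected under adjacency, and it contains a complete row in each of the three directions.

(b) A polynomial-time algorithm, independent of $\Lambda$, finds a label in $\Lambda$ from any triple that differs from a point of $\Gamma(\Lambda)$ by at most 1 in each coordinate, modulo $B_n$.

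*Proof.* (a) The set is the union of the rows $(*,u,u)$, $(u',*,u')$, and $(u',u,*)$, for $u,u'\in U$. The third of these meets the first at $(u',u,u)$ and the second at $(u',u,u')$.

(b) Work modulo $B_n$, and let $(a',b',c')$ be close to $(a,b,c)\in\Gamma(\Lambda)$. If $b'$ and $c'$ are at distance at most 2, round $b'$ to the nearest multiple of 8. Otherwise round $a'$. The result is in $U$ in all three cases:

- If $b=c\in U$, the first rule applies and gives $b$.
- If $a=c\in U$, the second rule gives $a$. If the first rule applies instead, then $b'$ is within 3 of $c$, and the result is $c$.
- If $a,b\in U$, the result is $a$ or $b$.

Dividing by 8 gives the label. ∎

**Lemma 6.3** For every sequence $S^1,S^2,\dots$ of advice families there is a $w\in\mathbb R^3$ with $\mathrm{NN}(w)=\bigcup_i\mathrm P[S^1,\dots,S^i]$.

*Proof.* A sequence of *digits* $v_n\in\{0,\dots,B_n-1\}^3$ represents the point $\sum_nv_n/(B_1\cdots B_n)$. The first $n$ digits determine a closed *cube of level $n$*, of side $1/(B_1\cdots B_n)$. For $n>i$, let $\Lambda^i_n$ be the set of labels of level $n$ whose $j$th word is in $S^j_n$ for all $j\le i$.

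List the schemes in three variables as $\mathcal N_0,\mathcal N_1,\dots$. At the start of stage $i$ we have fixed $m_i\ge i$ digits, with $m_0=0$. Call a digit sequence *$i$-admissible* if it begins with those digits and satisfies $v_n\in\Gamma(\Lambda^i_n)$ for all $n>m_i$. Let $X_i$ be the set of points represented by such sequences.

We claim that $X_i$ is connected. By induction on $n\ge m_i$, the admissible cubes of level $n$ are connected through common faces. Indeed, by Lemma 6.2(a), the admissible subcubes of one cube are so connected. The same pattern is used in all cubes of a level, so its complete rows link any two cubes that share a face. By König's lemma, $X_i$ is the decreasing intersection of these unions of cubes, and so it is a continuum.

If $X_i\not\subseteq D_{\mathcal N_i}$, take an $i$-admissible sequence that represents a point outside $D_{\mathcal N_i}$. Fix its first $m_{i+1}>m_i$ digits, with $m_{i+1}$ so large that their cube misses $D_{\mathcal N_i}$. Otherwise fix one more digit of any $i$-admissible sequence. Since $\Lambda_n^{i+1}\subseteq\Lambda_n^i$, the final sequence $(v_n)$ is $i$-admissible for every $i$. Let $w$ be the point it represents.

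*The union is contained in $\mathrm{NN}(w)$.* Fix $i$, and let $n>m_i$. Modulo $B_n$, the point $B_1\cdots B_n\,w$ lies in $v_n+[0,1]^3$. If $\|d-w\|<1/(B_1\cdots B_n)$, then $\lfloor B_1\cdots B_n\,d\rfloor$ differs from $v_n$ by at most 1 in each coordinate, modulo $B_n$. Lemma 6.2(b) yields a member of each of $S^1_n,\dots,S^i_n$. Only $O(n^3)$ bits of precision are needed, and the levels $n\le m_i$ can be kept in a table. Theorem 2 gives $\mathrm P[S^1,\dots,S^i]\subseteq\mathrm{NN}(w)$.

*Nothing else is in $\mathrm{NN}(w)$.* Let $w\in E_{\mathcal N_i}(L)$. By construction $X_i\subseteq D_{\mathcal N_i}$, and connectedness gives $X_i\subseteq E_{\mathcal N_i}(L)$. Given arbitrary selections from $S^1,\dots,S^i$, pad their $n$th terms with zero words to form labels $\ell_n\in\Lambda_n^i$, for $n>m_i$. The first $m_i$ digits of $w$, followed by the digits $(8\ell_n,8\ell_n,8\ell_n)$, represent a point of $X_i$. We can approximate this point within $2^{-n}$ in time polynomial in $n$. By Lemma 3.1(b), $L\in\mathrm P[S^1,\dots,S^i]$. ∎

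*Proof of Theorem 6.* For $r\in[0,1/2]$, define an advice family $S(r)$ by
$$S(r)_n=\{s\in\{0,1\}^n\mid |0.s-r|\le2^{1-n}\}.$$
Selections from $S(r)$ give approximations of $r$. Conversely, an approximation within $2^{-m}$, clipped to $[0,1/2]$ and truncated, gives a member of $S(r)_n$ for each $n\le m$. By Theorem 2,
$$\mathrm{NN}(r_1,\dots,r_i)=\mathrm P[S(r_1),\dots,S(r_i)]. \tag{4}$$

**1 implies 2.** List $W\cup\{0\}$ as $r_1,r_2,\dots$, with repetitions if necessary, and assume that these numbers lie in $[0,1/2]$. A net has finitely many weights, so $\mathrm{NN}(W)=\bigcup_i\mathrm{NN}(r_1,\dots,r_i)$. Apply (4) and Lemma 6.3.

**2 implies 3.** Assume that $w\in[0,1/2]^3$. Let $S_{3n}$ be the set of concatenations of one word from each of $S(w_1)_n$, $S(w_2)_n$, and $S(w_3)_n$. Let $S_m=\{0^m\}$ for all other $m$. Then $\mathrm P[S]=\mathrm{NN}(w)$ by (4).

**3 implies 1.** Apply Lemma 6.3 with $S^1=S$ and $S^j_n=\{0^n\}$ for $j>1$. ∎

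By Corollary 5.3, the number three in Theorem 6 cannot be replaced by one. Proving that it cannot be replaced by two would separate P from NP:

**Corollary 6.4** If P = NP, then for every countable $W$ there is a $w\in\mathbb R^2$ with $\mathrm{NN}(w)=\mathrm{NN}(W)$.

*Proof.* Let $L\in\mathrm{NN}(W)$. By Theorem 2, any sufficiently good approximation of the finitely many weights involved yields a circuit for $L$ on words of length $n$. If P = NP, the first equivalent circuit can be found in polynomial time, and it does not depend on the approximation. Hence $T^L\in\mathrm{NN}(W)$. Apply Theorem 5 to a list of the countably many sets $T^L$ with $L\in\mathrm{NN}(W)$. ∎
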